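\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A shorter proof of the triangle inequality for the\\ submodular Jaccard distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Kosub's triangle inequality for the Jaccard distance of a nonnegative, monotone, submodular function is derived from the definitions in three estimates, with no auxiliary lemma and no comparison of quotients.
\end{abstract}

\noindent
The Jaccard index \cite{jaccard} of two finite sets is the proportion of their union that they have in common, and the Jaccard distance is the remaining proportion:
\[
J(A,B)=_{\rm def}\frac{|A\cap B|}{|A\cup B|},\qquad
J_\delta(A,B)=_{\rm def}1-J(A,B)=\frac{|A\triangle B|}{|A\cup B|},
\]
with $J_\delta(\emptyset,\emptyset)=_{\rm def}0$. There are many proofs that $J_\delta$ obeys the triangle inequality (e.g., \cite{charikar,grygorian,levandowsky,marczewski}), among them a very short one by Gilbert \cite{gilbert}. Kosub \cite{kosub} extended the inequality from cardinality to nonnegative, monotone set functions that are modular or, for the form with the symmetric difference, merely submodular. Recently, B\u{a}dic\u{a} and B\u{a}dic\u{a} \cite{badica} studied both results on lattices. They adapt Gilbert's argument in the modular case, and rely on Kosub's calculation in the submodular case.

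In this note, we simplify the proof of the submodular theorem \cite[Theorem~4]{kosub}, which contains the modular one. We start as in Gilbert's argument, in the form given in \cite[Proposition~2]{badica}, by measuring all terms against the union of the three sets. Next we apply submodularity to $A\triangle C$ and $B\triangle C$. The proofs in \cite{badica,kosub}, like that for the unnormalized distance in \cite{gillenwater}, also consider this pair, but make no use of its intersection. Our observation is that the intersection term pays for the passage from $A\cup B$ to $A\cup B\cup C$. Keeping it makes the hardest step of Kosub's proof unnecessary.

Fix a set $X$. We call $f:{\cal P}(X)\to\mathbb{R}$ {\em nonnegative} if it has no negative values, {\em monotone} if $S\subseteq T$ implies $f(S)\le f(T)$, and {\em submodular} if
\[
f(S)+f(T)\ge f(S\cup T)+f(S\cap T)\qquad\textrm{for all $S,T\subseteq X$.}
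\]
It is {\em modular} if equality always holds. For a nonnegative, monotone $f$, the two distances of \cite{kosub} are
\[
J^\Delta_{\delta,f}(S,T)=_{\rm def}\frac{f(S\triangle T)-f(\emptyset)}{f(S\cup T)},\qquad
J_{\delta,f}(S,T)=_{\rm def}1-\frac{f(S\cap T)}{f(S\cup T)},
\]
both taken to be $0$ when $f(S\cup T)=0$. We write $d$ for $J^\Delta_{\delta,f}$. Since $0\le f(\emptyset)\le f(S\triangle T)\le f(S\cup T)$, we have
\begin{equation}\label{eq:def}
0\le d(S,T)\le 1\qquad\textrm{and}\qquad f(S\cup T)\cdot d(S,T)=f(S\triangle T)-f(\emptyset),
\end{equation}
whether or not $f(S\cup T)$ vanishes.

\begin{theorem}[Kosub]\label{thm:main}
If $f$ is nonnegative, monotone, and submodular, then any three sets $A,B,C\subseteq X$ satisfy
\[
J^\Delta_{\delta,f}(A,B)\le J^\Delta_{\delta,f}(A,C)+J^\Delta_{\delta,f}(C,B).
\]
\end{theorem}

\begin{proof}
The union of $A\triangle C$ and $B\triangle C$ contains $A\triangle B$. Their intersection, which we call $R$, coincides with $C$ outside $A\cup B$, so $A\cup B\cup R=A\cup B\cup C$. As the numbers $1-d(A,B)$, $d(A,C)$, and $d(C,B)$ are nonnegative,
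\begin{align*}
&f(A\cup B\cup C)\cdot\bigl(1-d(A,B)+d(A,C)+d(C,B)\bigr)\\[1ex]
&\quad\ge f(A\cup B)\bigl(1-d(A,B)\bigr)+f(A\cup C)\,d(A,C)+f(B\cup C)\,d(C,B)
   \tag*{(monotonicity)}\\[1ex]
&\quad= f(A\cup B)+\bigl(f(A\triangle C)+f(B\triangle C)-f(A\triangle B)\bigr)-f(\emptyset)
   \tag*{(by (\ref{eq:def}))}\\[1ex]
&\quad\ge f(A\cup B)+f(R)-f(\emptyset)
   \tag*{(submodularity, monotonicity)}\\[1ex]
&\quad\ge f(A\cup B\cup C).
   \tag*{(submodularity, monotonicity)}
\end{align*}
If $f(A\cup B\cup C)>0$, dividing by it gives the claim. Otherwise all three distances are $0$.
\end{proof}

\noindent
{\em Remarks}: The proof is complete at this point. We compare it with the earlier ones.
\begin{enumerate}
\item The proof in \cite{kosub} splits off $C_1=C\setminus(A\cup B)$ and passes through five inequalities between quotients. The fourth of them amounts to
\begin{equation}\label{eq:ratio}
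\frac{f(A\triangle B)}{f(A\cup B)}\le\frac{f\bigl((A\triangle B)\cup C_1\bigr)}{f(A\cup B\cup C_1)}
\end{equation}
and is justified by a reference to the diminishing-returns characterization of submodularity. To write that step out, one extends the characterization from single elements to the set $C_1$, compares the increments of numerator and denominator, and uses that the left-hand side is at most $1$. Both proofs invoke submodularity twice. The one above, however, does without the splitting, the characterization, inequality (\ref{eq:ratio}), and the final correction of the term with $f(\emptyset)$. It also covers vanishing denominators, which that calculation leaves implicit, and $X$ need not be finite.

\item Inequality (\ref{eq:ratio}) is not hidden in our argument, for the argument still works in a setting where (\ref{eq:ratio}) fails. Let $g$ be monotone and submodular with $g(\emptyset)=0$, and let $h\ge g$ be monotone with $h(S\cup T)\le h(S)+g(T)$ for all $S,T$. For the distance $g(S\triangle T)/h(S\cup T)$, with $0/0$ read as $0$, the same chain ends in
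\begin{align*}
h(A\cup B)+g(A\triangle C)+g(B\triangle C)-g(A\triangle B)
&\ge h(A\cup B)+g(R)\\
&\ge h(A\cup B\cup C),
\end{align*}
so the triangle inequality holds. An admissible pair is $g(S)=\min\{|S|,1\}$ and $h(S)=1+|S\cap\{2\}|$ on $X=\{1,2\}$. For $A=\{1\}$, $B=\emptyset$, $C=\{2\}$, inequality (\ref{eq:ratio}) with $g$ in the numerators and $h$ in the denominators would read $1\le\frac12$.

\item Monotonicity and subadditivity, i.e., $f(S\cup T)\le f(S)+f(T)$, give the triangle inequality for the unnormalized distance $f(A\triangle B)$ (cf.~\cite[Theorem~3.1]{gillenwater}). They do not give Theorem~\ref{thm:main}. On $X=\{0,1,2,3\}$, take $A=\{0,1\}$, $B=\{0,2\}$, $C=\{0,3\}$. Let $f(S)$ be the least cost of covering $S$ with sets chosen from $A\triangle C$, $B\triangle C$, and $A\cup B$, at costs $1$, $1$, and $2$, respectively. This function is monotone and subadditive with $f(\emptyset)=0$, yet $d(A,B)=1$ and $d(A,C)=d(C,B)=\frac13$. The only step of the proof that fails is the one introducing $f(R)$.
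\end{enumerate}

The modular result \cite[Theorem~3]{kosub} now follows without the two product inequalities used for it there, because the two distances agree for modular functions, as Kosub notes.

\begin{corollary}[Kosub]\label{cor:modular}
If $f$ is nonnegative, monotone, and modular, then any three sets $A,B,C\subseteq X$ satisfy
\[
J_{\delta,f}(A,B)\le J_{\delta,f}(A,C)+J_{\delta,f}(C,B).
\]
\end{corollary}

\begin{proof}
Modularity for the disjoint sets $S\triangle T$ and $S\cap T$ gives $f(S\triangle T)-f(\emptyset)=f(S\cup T)-f(S\cap T)$. Hence $J_{\delta,f}=J^\Delta_{\delta,f}$, and Theorem~\ref{thm:main} applies.
\end{proof}

\noindent
{\em Remarks}: Two comments connect the modular case with Gilbert's proof.
\begin{enumerate}
\item For $f(S)=|S|$, the proof of Theorem~\ref{thm:main} comes down to one sentence: $J(A,B)+J_\delta(A,C)+J_\delta(C,B)\ge1$, because $A\cap B$, $A\triangle C$, and $B\triangle C$ cover $A\cup B\cup C$. This special case is essentially the argument of \cite{gilbert}.

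\item Corollary~\ref{cor:modular} is also known on distributive lattices \cite{kosub} and, for strictly positive $f$, on arbitrary lattices \cite[Theorem~1]{badica}. On any lattice, and with zero values allowed, the first estimate in our proof reduces it to
\[
f(A\wedge B)+f(A\vee C)-f(A\wedge C)+f(B\vee C)-f(B\wedge C)\ge f(A\vee B\vee C).
\]
This is the {\em Gilbert condition} of \cite{badica}. To verify it, subtract the second of the following inequalities from the first; each is immediate from modularity and monotonicity:
\begin{align*}
f(A\vee C)+f(B\vee C)&\ge f(A\vee B\vee C)+f(C),\\
f(A\wedge C)+f(B\wedge C)&\le f(A\wedge B)+f(C).
\end{align*}
\end{enumerate}

\begin{thebibliography}{9}

\bibitem{badica}
C.~B\u{a}dic\u{a}, A.~B\u{a}dic\u{a}.
\newblock On the Triangle Inequality for the Jaccard Distance in Arbitrary Lattices.
\newblock Preprint, arXiv:2608.18194, August 2026.

\bibitem{charikar}
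M.~S.~Charikar.
\newblock Similarity Estimation Techniques from Rounding Algorithms.
\newblock In: {\em Proceedings of the 34th Annual ACM Symposium on Theory of Computing}, pp.~380--388, 2002.

\bibitem{gilbert}
G.~Gilbert.
\newblock Distance between sets.
\newblock {\em Nature}, 239(5368):174, 1972.

\bibitem{gillenwater}
J.~Gillenwater, R.~Iyer, B.~Lusch, R.~Kidambi, J.~A.~Bilmes.
\newblock Submodular Hamming Metrics.
\newblock In: {\em Advances in Neural Information Processing Systems 28}, pp.~3141--3149, 2015. arXiv:1511.02163.

\bibitem{grygorian}
A.~Grygorian, I.~E.~Iacob.
\newblock A Concise Proof of the Triangle Inequality for the Jaccard Distance.
\newblock {\em The College Mathematics Journal}, 49(5):363--365, 2018.

\bibitem{jaccard}
P.~Jaccard.
\newblock \'{E}tude comparative de la distribution florale dans une portion des Alpes et du Jura.
\newblock {\em Bulletin de la Soci\'{e}t\'{e} Vaudoise des Sciences Naturelles}, 37(142):547--579, 1901.

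\bibitem{kosub}
S.~Kosub.
\newblock A note on the triangle inequality for the Jaccard distance.
\newblock {\em Pattern Recognition Letters}, 120:36--38, 2019. Cited from the version arXiv:1612.02696, December 2016.

\bibitem{levandowsky}
M.~Levandowsky, D.~Winter.
\newblock Distance between sets.
\newblock {\em Nature}, 234(5323):34--35, 1971.

\bibitem{marczewski}
E.~Marczewski, H.~Steinhaus.
\newblock On a certain distance of sets and the corresponding distance of functions.
\newblock {\em Colloquium Mathematicum}, 6:319--327, 1958.

\end{thebibliography}
\end{document}
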